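# A SHORT PROOF OF THE LEARNABILITY OF CLASSES OF MINIMAL GRAMMARS WITH RESPECT TO LINEAR PREORDERING RELATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Dziemidowicz-Gryz's theorem that a learning function based on optimal unification learns the categorial grammars that are minimal with respect to a suitable linear preordering. The hypotheses and the learning function are unchanged. The only result quoted in the proof is the existence of most general unifiers.

*Keywords:* categorial grammar, optimal unifier, finite elasticity, identification in the limit.

## 1. Introduction

Buszkowski and Penn (1990) introduced optimal unification as a way of computing categorial grammars from a finite sample. Kanazawa (1998) built learning functions on their algorithms and showed, among other results, that the least cardinality grammars are learnable from structures. Dziemidowicz-Gryz (2015, Theorem 5.9) replaced comparison by cardinality with any linear preordering satisfying three conditions. We give a simpler proof of her theorem.

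Her proof, the only one we know for the general statement, shows that a grammar for the target language is among the learner's candidates on every sufficiently large sample. It uses reduced forms, useless types, optimal grammars, a second algorithm for $k$-valued grammars, and characteristic samples. It takes five lemmas, in addition to six results quoted from Kapur and Kanazawa.

We avoid all of this by not looking for a sufficiently large sample. We first show that the learner converges, and then examine only the sample on which its final conjecture was computed. One lemma, valid for every sample, puts a candidate between that conjecture and the target grammar. Minimality then forces all three to generate the same language.

Sections 2, 3 and 4 contain the definitions and two elementary known facts, with proofs. Section 5 contains the lemma, the theorem and examples.

## 2. Learnability Theory

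We work in the model of (Gold, 1967). Each grammar $G$ generates a set of sentences $FL(G)$, defined in section 4. A *learning function* $\varphi$ sends non-empty finite sequences of sentences to grammars. It *converges to* $H$ on $\langle T_i\rangle_{i\in\mathbb N}$ if $\varphi(\langle T_0,\dots,T_i\rangle)=H$ for all large $i$.

The function $\varphi$ *learns* a class $\mathcal G$ if, whenever $G\in\mathcal G$ and $\{T_i:i\in\mathbb N\}=FL(G)$, it converges on $\langle T_i\rangle_{i\in\mathbb N}$ to some $H\in\mathcal G$ with $FL(H)=FL(G)$. A class learned by a computable function is *learnable*.

A class of languages has *finite elasticity* (Wright, 1989), (Motoki, Shinohara & Wright, 1991) if there are no sentences $s_0,s_1,\dots$ and languages $L_0,L_1,\dots$ in the class such that
$$s_n\notin L_n\quad\text{and}\quad\{s_0,\dots,s_n\}\subseteq L_{n+1}\qquad\text{for all }n.$$

## 3. Unification

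*Types* are terms built from variables and a constant $t$ with the binary symbols $/$ and $\backslash$. A *substitution* maps variables to types and extends homomorphically to all types.

Let $R$ be a finite set of pairs of types. The *kernel* of a substitution $\alpha$ is
$$Ker_R(\alpha)=\{(A,B)\in R:\alpha(A)=\alpha(B)\}.$$
If $Ker_R(\alpha)=R$, then $\alpha$ is a *unifier* of $R$, and $R$ is *unifiable*. A unifier $\alpha$ is *most general* (an m.g.u.) if every unifier of $R$ has the form $\beta\circ\alpha$. By the unification theorem (Robinson, 1965), unifiability is decidable, and every unifiable $R$ has an m.g.u., which can be computed.

An *optimal unifier* of $R$ (Buszkowski & Penn, 1990) is a substitution $\alpha$ such that:

- (OU.1) $Ker_R(\beta\circ\alpha)=Ker_R(\alpha)$ for all substitutions $\beta$;
- (OU.2) $\alpha$ is an m.g.u. of $Ker_R(\alpha)$.

**Lemma 3.1.** The kernels of the optimal unifiers of $R$ are exactly the maximal unifiable subsets of $R$.

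*Proof.* Let $\alpha$ be an m.g.u. of a maximal unifiable $M\subseteq R$. For every $\beta$, including the identity, $Ker_R(\beta\circ\alpha)$ is unifiable and contains $M$, so it equals $M$. Thus $\alpha$ is optimal, with kernel $M$. Conversely, if $\alpha$ is optimal, every unifier of its kernel has the form $\beta\circ\alpha$, and so unifies no further pair of $R$. $\square$

As usual, we do not distinguish between m.g.u.'s of the same relation. Accordingly, $OU(R)$ contains one optimal unifier for each such kernel, and the choice plays no role below. This set is finite, non-empty and computable from $R$.

## 4. Classical Categorial Grammars

Fix a finite alphabet $\Sigma$. A *grammar* is a finite set $G$ of pairs $(c,A)$, where $c\in\Sigma$ and $A$ is a type, said to be *assigned* to $c$. We put $\sigma(G)=\{(c,\sigma(A)):(c,A)\in G\}$. We write $G_1\sqsubseteq G_2$ if $\tau(G_1)\subseteq G_2$ for some substitution $\tau$ that never identifies two distinct types assigned by $G_1$ to the same symbol. In particular, $G_1\subseteq G_2$ implies $G_1\sqsubseteq G_2$.

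Sentences are *functor-argument structures*. These are the binary trees built from the symbols of $\Sigma$ by forming $(X_1,X_2)_i$ for $i=1,2$. The child $X_i$ is the *functor*, and the other child is the *argument*.

A *parse* of a structure labels its nodes with types, and its root with $t$, subject to one rule. If a node $(X_1,X_2)_i$ has label $B$ and its argument has label $A$, then its functor has label $B/A$ for $i=1$, and $A\backslash B$ for $i=2$. So the labels of the argument nodes can be chosen freely, and they determine the parse.

A parse is *in* $G$ if $(c,A)\in G$ whenever a leaf $c$ has label $A$. The *structure language* $FL(G)$ consists of the structures that have a parse in $G$.

Given a finite set $D$ of structures, parse its members by labelling all their argument nodes with pairwise distinct variables. The pairs $(c,A)$ at the leaves make up the *general form* $GF(D)$.

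**Lemma 4.1.** (Buszkowski & Penn, 1990)

(i) If $\sigma(G_1)\subseteq G_2$, then $FL(G_1)\subseteq FL(G_2)$.

(ii) $D\subseteq FL(G)$ if and only if $\sigma(GF(D))\subseteq G$ for some $\sigma$.

*Proof.* Substitutions carry parses to parses, which gives (i). Since $D\subseteq FL(GF(D))$, the "if" part of (ii) follows. For the converse, choose a parse in $G$ of each member of $D$. Let $\sigma$ send the variable at each argument node to the label of that node in the chosen parse. Then $\sigma$ carries the parses defining $GF(D)$ to the chosen ones, so $\sigma(GF(D))\subseteq G$. $\square$

## 5. Classes of minimal grammars with respect to linear preordering relations

Let $R_D$ be the set of pairs of types that $GF(D)$ assigns to a common symbol.

Let $\preceq$ be a *linear preordering* of the grammars, that is, a reflexive and transitive relation under which any two grammars are comparable. Denote its strict part by $\prec$ and the associated equivalence by $\simeq$. We assume the conditions of (Dziemidowicz-Gryz, 2015):

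- (G1) $G_1\sqsubseteq G_2$ implies $G_1\preceq G_2$.
- (G2) For all finite $D$ and all substitutions $\alpha,\beta$:
  - if $Ker_{R_D}(\alpha)\subsetneq Ker_{R_D}(\beta)$, then $\beta(GF(D))\prec\alpha(GF(D))$;
  - if $Ker_{R_D}(\alpha)=Ker_{R_D}(\beta)$, then $\beta(GF(D))\simeq\alpha(GF(D))$.
- (G3) For every $G$, the class $\{FL(H):H\preceq G\}$ has finite elasticity.

A grammar $G$ is *minimal* if no $H\prec G$ satisfies $FL(G)\subseteq FL(H)$. The minimal grammars form the class $\mathcal G_{min,\preceq}$. For finite $D$, put
$$OG(D)=\{\alpha(GF(D)):\alpha\in OU(R_D)\},$$
$$MG_\preceq(D)=\{H\in OG(D):\text{no }K\in OG(D)\text{ satisfies }K\prec H\}.$$
Both sets are finite and non-empty. By lemma 4.1, the language of each of their members contains $D$.

Let $\mu_{FL}$ be any computable function that selects, from a non-empty finite set of grammars, a member whose language is minimal under inclusion among the languages of that set. Such functions exist, since inclusion of structure languages is decidable (Buszkowski, 1987).

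The learning function $\varphi_{MG_\preceq}$ sends $\langle T_0,\dots,T_i\rangle$ to the grammar
$$H_i=\begin{cases}H_{i-1}&\text{if }i>0\text{ and }T_i\in FL(H_{i-1}),\\ \mu_{FL}(MG_\preceq(\{T_0,\dots,T_i\}))&\text{otherwise.}\end{cases}$$

**Lemma 5.1.** For every grammar $G$ and every finite $D\subseteq FL(G)$, there is $K\in OG(D)$ such that $K\prec G$ or $K\sqsubseteq G$.

*Proof.* Write $F=GF(D)$ and $R=R_D$. By lemma 4.1, $\sigma(F)\subseteq G$ for some $\sigma$. Extend $Ker_R(\sigma)$ to a maximal unifiable set $M\subseteq R$. By lemma 3.1, some $\alpha\in OU(R)$ has kernel $M$. Put $K=\alpha(F)$.

If $Ker_R(\sigma)\subsetneq M$, then (G2) and (G1) give $K\prec\sigma(F)\preceq G$.

If $Ker_R(\sigma)=M$, then $\sigma=\tau\circ\alpha$ for some $\tau$, because $\alpha$ is an m.g.u. of $M$. Hence $\tau(K)\subseteq G$. Since $\alpha$ and $\tau\circ\alpha$ have the same kernel, $\tau$ identifies no two distinct types assigned by $K$ to the same symbol. So $K\sqsubseteq G$. $\square$

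**Theorem 5.2.** (Dziemidowicz-Gryz, 2015) The function $\varphi_{MG_\preceq}$ learns $\mathcal G_{min,\preceq}$.

*Proof.* Let $G$ be minimal, and let $\langle T_i\rangle_{i\in\mathbb N}$ enumerate $FL(G)$. By induction on $i$, we have $\{T_0,\dots,T_i\}\subseteq FL(H_i)$, and $H_i=\mu_{FL}(MG_\preceq(D))$ for some finite $D\subseteq FL(G)$. Take the grammar $K\in OG(D)$ that lemma 5.1 gives for this $D$. Linearity and (G1) yield
$$H_i\preceq K\preceq G.\tag{1}$$

*The conjectures converge.* Suppose that $T_{i+1}\notin FL(H_i)$ for infinitely many indices $i_0<i_1<\cdots$. Put $s_n=T_{i_n+1}$ and $L_n=FL(H_{i_n})$. Then $s_n\notin L_n$, and $\{s_0,\dots,s_n\}\subseteq L_{n+1}$ because $i_n+1\le i_{n+1}$. In view of (1), this contradicts (G3). So the $H_i$ are eventually equal to one grammar $H$, and $FL(G)\subseteq FL(H)$.

*The limit is correct.* Take $D$ and $K$ as above for some $H_i=H$. The minimality of $G$ excludes $H\prec G$, so (1) gives $H\simeq K\simeq G$. From $K\simeq H$ we get $K\in MG_\preceq(D)$. From $K\simeq G$ and the choice of $K$ we get $K\sqsubseteq G$. Thus, by lemma 4.1,
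$$FL(K)\subseteq FL(G)\subseteq FL(H).$$
Since $\mu_{FL}$ selected $H$ from a set containing $K$, both inclusions are equalities. Finally, $H$ is minimal, because $H\simeq G$ and $FL(H)=FL(G)$. $\square$

Whenever $\preceq$ is decidable, $\varphi_{MG_\preceq}$ is computable, and so $\mathcal G_{min,\preceq}$ is learnable.

The ingredients of this proof have precedents. The convergence step is the standard use of finite elasticity for a learner that changes its conjecture only when refuted; see (Wright, 1989), (Kapur, 1991), (Kanazawa, 1998). Finding minimal grammars for a finite sample by optimal unification is an idea of (Buszkowski & Penn, 1990), developed for preorderings in (Dziemidowicz, 2002). Factoring $\sigma$ through an m.g.u. of its kernel also underlies Kanazawa's treatment of $k$-valued grammars. The simplification here comes from keeping both alternatives of lemma 5.1 and applying them to the sample behind the final conjecture.

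We close by checking that the examples of (Dziemidowicz-Gryz, 2015) are covered.

**Example 1.** Fix an ordering of $\Sigma$, and let $v(G)$ be the vector listing how many types $G$ assigns to each symbol. Let $\preceq_c$ compare grammars by their cardinality $|G|$. Let $\preceq_1$ compare them by cardinality and break ties lexicographically by $v(G)$. Both are decidable linear preorderings.

Condition (G1) holds because $G_1\sqsubseteq G_2$ implies $v(G_1)\le v(G_2)$ coordinatewise. Condition (G2) holds because $v(\alpha(GF(D)))$ counts the equivalence classes of $Ker_{R_D}(\alpha)$ on the types of each symbol. For (G3) we use Kanazawa's (1998) theorem that, for each $k$, the structure languages of grammars over $\Sigma$ with at most $k$ types per symbol have finite elasticity. It applies with $k=|G|$. Hence $\mathcal G_{min,\preceq_c}$ and $\mathcal G_{min,\preceq_1}$ are learnable.

**Example 2.** Let $G_1\preceq_2G_2$ mean that $|G_1|\le|G_2|$ and that the two grammars assign types to the same symbols. Strictly speaking, this preordering is not linear, but it reduces to $\preceq_c$.

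All members of $OG(D)$ use the same symbols, so $\preceq_2$ and $\preceq_c$ define the same learning function. Every $\preceq_c$-minimal grammar is $\preceq_2$-minimal. Conversely, let $G$ be $\preceq_2$-minimal, and let $G_0$ be its restriction to the symbols occurring in $FL(G)$, so that $FL(G_0)=FL(G)$. Then $G_0$ is $\preceq_c$-minimal: otherwise a smaller grammar whose language contains $FL(G)$, restricted to those symbols, could replace $G_0$ inside $G$. The two classes therefore have the same languages, and $\varphi_{MG_{\preceq_2}}$ learns $\mathcal G_{min,\preceq_2}$.
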